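# THE LIMIT LAW OF ADAPTIVE NEAREST NEIGHBOUR DISCRIMINATION UNDER PURE NOISE

Claude

*Autonomous unpublished manuscript*

Let the order $k^*$ of a nearest neighbour rule be chosen among $k\le C_n$ by leave-one-out cross-validation, and let the two class labels be fair coin tosses. We prove that $\log k^*/\log C_n$ is asymptotically uniform on $[0,1]$, and that the minimised error has an independent Gumbel limit whose normalisation does not depend on the feature density. The cap $C_n\to\infty$ may be as large as $n$ divided by a power of $\log n$. The minimised error then yields a test of whether anything can be learned, and this test attains the optimal adaptive separation rate.

*Key words and phrases:* Adaptive procedure, cross-validation, Darling–Erdős theorem, nearest neighbour discrimination, selection bias.

## 1. Introduction, Procedure and Results

Let $(X,\theta)$ take values in $R^d\times\{1,2\}$, and write $P_j(x)=P(\theta=j\mid X=x)$. Put $Y=1$ if $\theta=1$ and $Y=-1$ otherwise, and let $m(x)=E(Y\mid X=x)$. The Bayesian risk is $R^*=\frac12-\frac12E|m(X)|$.

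Given an i.i.d. training sample $(X_i,Y_i)$, $i\le n$, let $N_k(i)$ index the $k$ nearest neighbours of $X_i$ among the other points, in Euclidean distance. Orders $k$ are odd throughout, so that no vote is tied. Define

$$S_{ik}=\sum_{j\in N_k(i)}Y_j,\qquad s_{ik}=\operatorname{sgn}S_{ik},\qquad L_n^{(k)}=\frac1n\sum_{i=1}^nI(s_{ik}\ne Y_i).\tag{1}$$

The adaptive order $k^*$ is any minimiser of $L_n^{(k)}$ over $k\le C_n$.

Chen and Wang (1994) took $C_n=(\log n)^{\sigma_0}$ with $\sigma_0<1$. They obtained $k^*\to\infty$, $L_n^{(k^*)}\to R^*$ and consistency of the selected rule, and asked whether the cap can be raised. Besides regularity they assumed a condition (iii), which for two classes reads $P(0<|m(X)|<1)>0$. Under it, the limiting risks of the rules of fixed order satisfy

$$R^{(2j-1)}-R^{(2j+1)}=\binom{2j-1}{j}E\{(P_1P_2)^j(P_1-P_2)^2\}\ge e^{-Cj}.$$

Their Lemma 5 then shows that $k^*$ is eventually just the largest admissible odd order. So in their range the data make a real choice only when (iii) fails. Their $m$ is continuous and their density positive, so apart from the case of a single class this leaves exactly $m\equiv0$.

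That case is the null hypothesis behind any claim that a tuned classifier does better than chance. We determine which order it selects, and by how much the minimised error flatters the rule.

Earlier work does not answer either question. Rogers and Wagner (1978), Devroye and Wagner (1979) and Celisse and Mary-Huard (2018) bound the deviations of $L_n^{(k)}$ for one $k$, with bounds that grow with $k$. Consistency for caps that are small powers of $n$ follows from such bounds; see Devroye, Györfi and Lugosi (1996). Li (1984) and Azadkia (2019) treat cross-validated regression, and Hall, Park and Samworth (2008) find the best $k$ when the decision boundary is regular. The optimism of minimised cross-validation errors is known from simulation (Varma and Simon, 2006). The closest limit theorems we know are those of Schilling (1986) and Henze (1988), for counts of neighbours of equal class with $k$ fixed. Kim et al. (2021) and Gerber, Han and Polyanskiy (2023) study tests based on the accuracy of other classifiers.

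We make the following assumption.

**(A)** $d\ge2$, and $X$ takes values in a compact convex set $\mathcal X$ with nonempty interior, on which its density $f$ is positive and Lipschitz.

Let $B$ be the unit ball, $e$ a unit vector and $|\cdot|$ volume. For $\kappa\ge1$ and $0<u\le1$ put

$$\Lambda_\kappa(u)=\frac{|B\cap(u^{1/d}e+\kappa^{1/d}B)|}{|B|},\qquad G_\kappa(u)=\{\kappa-\Lambda_\kappa(u)^2\}^{-1/2},$$

$$\Gamma(t)=\frac2\pi\Big\{\arcsin e^{-|t|/2}+\int_0^1G_{e^{|t|}}(u)\,du\Big\},\qquad\sigma^2=\Gamma(0).\tag{2}$$

The constant $\sigma^2$ depends only on $d$ and exceeds $1+2/\pi$. Let $H$ be Pickands' constant of index $1/2$, and set

$$\ell=\log C_n,\qquad a_n=(2\log\ell)^{1/2},\qquad b_n=a_n+\frac1{a_n}\Big\{\frac32\log\log\ell+\log\frac{8H}{\pi^{5/2}\sigma^4}\Big\},$$

$$\Psi_n=a_n\big\{\sqrt n\,(1-2L_n^{(k^*)})/\sigma-b_n\big\}.\tag{3}$$

**THEOREM 1.** *Assume (A) and $m\equiv0$. Let $C_n\to\infty$ with $C_n\le n(\log n)^{-80d}$. Then for $0\le v\le1$ and real $x$,*

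$$\lim_{n\to\infty}P\Big(\frac{\log k^*}{\log C_n}\le v,\ \Psi_n\le x\Big)=v\exp(-e^{-x}).\tag{4}$$

With the largest cap, $k^*=n^U$ with $U$ asymptotically uniform on $[0,1]$. The minimised error lies below the true error $1/2$ by $\sigma\{\log\log C_n/(2n)\}^{1/2}(1+o_P(1))$. This is an analogue, for the cross-validation curve, of the theorem of Darling and Erdős (1956).

By (4), rejecting $R^*=1/2$ when $\Psi_n>-\log(-\log(1-\alpha))$ gives a test of asymptotic level $\alpha$. Let $\mathcal H(\beta,D)$ be the Hölder ball of smoothness $\beta$ and radius $D$ on $R^d$, and let

$$\Delta_n(\beta)=\big(n^{-1}\sqrt{\log\log n}\,\big)^{2\beta/(4\beta+d)}.$$

**THEOREM 2.** *(i) Assume (A) and take $C_n=n(\log n)^{-80d}$. For every $\beta>d/4$ and $D>0$ there is $C_1$ such that the power of this test tends to one, uniformly over $m\in\mathcal H(\beta,D)$ with $\frac12-R^*\ge C_1\Delta_n(\beta)$.*

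*(ii) Let $X$ be uniform on the unit cube, $0<\beta_1<\beta_2$ and $D>0$. There is $c_1>0$ with the following property. Every sequence of tests of asymptotic level $\alpha$ has limiting power at most $\alpha$ along some sequence $m_n\in\mathcal H(\beta(n),D)$ with $\beta(n)\in[\beta_1,\beta_2]$ and $\frac12-R^*\ge c_1\Delta_n(\beta(n))$.*

The rate is the one found for adaptive tests by Spokoiny (1996) and Ingster (2000), and (ii) is their argument. The new point in (i) is that the ordinary cross-validated error attains this rate.

## 2. Proof of the Theorems

The proof rests on six lemmas. Constants $c,C>0$ depend only on $\mathcal X$ and $f$, and $n$ is large. Put

$$T_k=\sqrt n(1-2L_n^{(k)})=n^{-1/2}\sum_iY_is_{ik},$$

$$K=\max(C_n,\log^2n),\qquad\rho_k=(k/n)^{1/d},\qquad\rho=\rho_K\le\ell^{-80}.$$

Let $\mu$ be the law of $X$ and $\#A$ the number of sample points in $A$. By convexity, $\mu(B(x,r))\asymp r^d$ for $x\in\mathcal X$ and $r\le\operatorname{diam}\mathcal X$. Let $B_{ik}$ be the closed ball about $X_i$ through its $k$-th neighbour. We often use the fact that

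$$\text{a sum of $F$ fair signs takes any given value with probability at most }(1+F)^{-1/2}.\tag{5}$$

Let $\mathcal A$ be the class of intersections of two closed balls. Call $i$ *$k$-regular* if

$$|\sqrt{\#A}-\sqrt{n\mu(A)}|\le k^{1/20}$$

for all $A\in\mathcal A$ contained in $B(X_i,k^{1/(10d)}\rho_k)$.

**LEMMA 1.** *The following hold on an event $E_n$, depending only on the features, with $P(E_n)\to1$.*

*(a) $|\sqrt{\#A}-\sqrt{n\mu(A)}|\le C\sqrt{\log n}$ for all $A\in\mathcal A$.*

*(b) For each $k\ge\log\ell$, at most $n/k$ indices are not $k$-regular.*

*(c) At most $n\rho^{1/2}$ points lie within $\rho^{3/4}$ of the boundary of $\mathcal X$.*

PROOF. The class $\mathcal A$ has finite VC dimension. For $N$ independent points of law $\nu$, the relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) give

$$P\Big(\sup_{A\in\mathcal A}|\sqrt{\#A}-\sqrt{N\nu(A)}|>x\Big)\le C(N+1)^Ce^{-x^2/4}.$$

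This proves (a). For (b), condition on $X_i$ and on the number $N$ of other points in $B(X_i,k^{1/(10d)}\rho_k)$. This number is binomial with mean $O(k^{11/10})$. The same inequality and Chernoff's bound for $N$ show that $i$ is not $k$-regular with probability at most $Ck^C\exp(-ck^{1/10})$. Now apply Markov's inequality and sum over $k\ge\log\ell$. Part (c) also follows from Markov's inequality, since the boundary layer has measure $O(\rho^{3/4})$. ∎

By (a), for $x\in\mathcal X$ and $r\le\operatorname{diam}\mathcal X$,

$$cnr^d-C\log n\le\#B(x,r)\le Cnr^d+C\log n.\tag{6}$$

Hence every $B_{ik}$ has radius of order $\rho_k$ when $k\ge\log^2n$.

**LEMMA 2.** *There is $r_0>0$ with the following property. Let $B_1,\dots,B_p$ be closed balls with centres $x_l\in\mathcal X$ and radii $R_l\le r_0$, each containing all the centres. They can be renumbered so that, whenever $\delta_l=\min_{l'<l}\|x_l-x_{l'}\|>0$, the set $B_l\setminus\bigcup_{l'<l}B_{l'}$ contains a ball of radius $cp^{-4}\delta_l$ with centre in $\mathcal X$.*

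PROOF. Choose $x_0$ and $r_0$ with $B(x_0,4r_0)\subset\mathcal X$. Let $\mathcal V$ be the set of unit vectors $w$ such that $x_1+sw\in B(x_0,2r_0)$ for some $s\ge r_0$. Its surface measure is at least $c$. By convexity, $x_l+sw\in\mathcal X$ for all $w\in\mathcal V$, all $l$ and $0\le s\le r_0$.

Put $h_l=\langle x_l,w\rangle+R_l$. As $d\ge2$, a coordinate of a uniform unit vector falls in a given interval of length $2\gamma$ with probability at most $C\sqrt\gamma$. Taking $\gamma=cp^{-4}$, we find $w\in\mathcal V$ with $|h_l-h_{l'}|\ge\gamma\|x_l-x_{l'}\|$ for all pairs.

Number the balls by increasing $h_l$ and let $g=\gamma\delta_l/3$. The ball of radius $g$ about $x_l+(R_l-g)w$ lies in $B_l\cap\{\langle\cdot,w\rangle\ge h_l-2g\}$. The earlier balls lie in $\{\langle\cdot,w\rangle\le h_l-3g\}$. ∎

From here to the end of the proof of Theorem 1, the features are fixed in $E_n$ and probabilities refer to the labels, which are independent fair signs. All bounds are uniform on $E_n$. Each $Y_is_{ik}$ has mean zero.

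The next lemma is the main step. It would be false if the neighbourhoods in a block coincided, since one tied sum would then make all their votes wrong together. We count such ties by a discrete version of the local nondeterminism method of Berman (1973).

**LEMMA 3.** *Let $p=2\lceil\log n\rceil$. For every cube $Q$ of side $\rho$ and every $k\le C_n$,*

$$\Big\|\sum_{X_i\in Q}Y_is_{ik}\Big\|_p\le C\sqrt K\,p^{2d+4}.$$

PROOF. Let $\bar k=\max(k,\log^2n)$. Divide $Q$ into $O(K/\bar k)$ congruent cubes whose diameter is a small constant multiple of $\rho_{\bar k}$. For the index set $I$ of one of them, $|I|\le C\bar k$. Put $Z_I=\sum_{i\in I}Y_is_{ik}$.

The variable $Z_I$ depends only on labels within distance $C\rho_{\bar k}$ of its cube. So the $Z_I$ split into a bounded number of families of independent centred variables. By symmetrisation and Khintchine's inequality,

$$\Big\|\sum_IZ_I\Big\|_p\le C(pK/\bar k)^{1/2}\max_I\|Z_I\|_p.$$

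It remains to prove that $\|Z_I\|_p\le C\bar k^{1/2}p^{2d+3}$. This is trivial if $k<\log^2n$, so let $\bar k=k$.

By the choice of diameter, each $B_{ik}$ with $i\in I$ contains the whole small cube. Let $\bar S_i=S_{ik}+Y_i$, which is even. Then $\bar S_i=y+O_i$, where $y=\sum_{j\in I}Y_j$ and $O_i$ depends only on labels outside $I$. Checking the cases $\bar S_i=0$ and $|\bar S_i|\ge2$ gives

$$Z_I=\sum_{i\in I}Y_i\operatorname{sgn}(y+O_i)-V,\qquad V=\sum_{i\in I}I(\bar S_i=0),\tag{7}$$

with $\operatorname{sgn}0=0$. For each of the at most $2|I|+1$ possible values of $y$, apply Khintchine's inequality given the outside labels. The first sum in (7) thus has $L^p$ norm at most $(2|I|+1)^{1/p}(p|I|)^{1/2}\le C(pk)^{1/2}$.

To bound $EV^p$, take $i_1,\dots,i_p\in I$ and order their balls as in Lemma 2. Let $F_l$ be the number of sample points that lie in the $l$-th ball and in no earlier one. Then $F_1=k+1$. By (6), for $l\ge2$,

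$$1+F_l\ge cp^{-4d-1}(1+n\delta_l^d).$$

Reveal the labels ball by ball and use (5). The probability that all the $\bar S_{i_l}$ vanish is at most

$$k^{-1/2}\prod_{l=2}^p\Big\{Cp^{2d+1/2}\sum_{l'<l}(1+n\|X_{i_l}-X_{i_{l'}}\|^d)^{-1/2}\Big\}.\tag{8}$$

If the $q$-th closest point of $I$ to a given sample point $x$ is at distance $\delta$, then (6) gives $q\le Cp(1+n\delta^d)$. Hence

$$\sum_{i\in I}(1+n\|X_i-x\|^d)^{-1/2}\le C(pk)^{1/2}.$$

Sum (8) over $i_p,i_{p-1},\dots,i_1$ in turn, and allow for the $p!$ orderings. This gives $EV^p\le p!\,(Cp^{2d+2}\sqrt k)^p$, as required. ∎

**LEMMA 4.** *$G_\kappa$ is nonincreasing, and $G_\kappa(u)\le\min\{Cu^{-1/(2d)},(\kappa-1)^{-1/2}\}$. The function $\Gamma$ is continuous, $\Gamma(t)\le Ce^{-|t|/2}$, and*

$$\Gamma(t)=\sigma^2-\frac2\pi|t|^{1/2}+O(|t|)\qquad(t\to0).\tag{9}$$

PROOF. The overlap of two balls decreases as their centres move apart. Also $\kappa-\Lambda_\kappa^2\ge\kappa-\Lambda_\kappa$, which is the relative volume of the part of the second ball outside $B$. This is at least $\kappa-1$, and at least $1-\Lambda_1(u)\ge cu^{1/d}$. The bounds and the continuity follow.

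Since $0\le\Lambda_\kappa-\Lambda_1\le\kappa-1$, we have $|G_\kappa(u)-G_1(u)|\le C(\kappa-1)u^{-3/(2d)}$. This is integrable because $d\ge2$. Finally, $\arcsin e^{-|t|/2}=\pi/2-|t|^{1/2}+O(|t|)$. ∎

Write $\Sigma_{kk'}=ET_kT_{k'}$ and $\varepsilon_k=k^{-1/3}+\rho$.

**LEMMA 5.** *For every $k$, $\Sigma_{kk}\le1+\sqrt k$. For $\log\ell\le k\le k'\le C_n$,*

$$|\Sigma_{kk'}-\Gamma(\log(k'/k))|\le C\varepsilon_k^{1/20}.\tag{10}$$

PROOF. Put $\kappa=k'/k$ and $\varepsilon=\varepsilon_k$. For $i\ne j$, the vote $s_{ik}$ does not involve $Y_i$. It is affine in $Y_j$, with slope $I(j\in N_k(i),\,S_{ik}-Y_j=0)$. Therefore

$$\Sigma_{kk'}=Es_{1k}s_{1k'}+\frac1n\sum_iJ_i,\qquad J_i=\sum_{j\in N_k(i),\ i\in N_{k'}(j)}\pi_{ij},\tag{11}$$

where $\pi_{ij}=P(S_{ik}-Y_j=0,\ S_{jk'}-Y_i=0)$.

*The first term.* It equals $E\operatorname{sgn}(U)\operatorname{sgn}(U+U')$, where $U$ and $U'$ are independent sums of $k$ and $k'-k$ signs. By the Berry–Esseen theorem, replacing $U$ by a normal variable costs $O(k^{-1/2})$. The resulting function of $U'$ is Lipschitz with constant $O(k^{-1/2})$, and $U'$ is within $L^1$-Wasserstein distance $O(1)$ of a normal variable. Hence

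$$Es_{1k}s_{1k'}=\frac2\pi\arcsin\kappa^{-1/2}+O(k^{-1/2}).$$

*Crude bounds for $J_i$.* For a pair in (11), let

$$e_0=|N_k(i)\cap N_{k'}(j)|,\qquad e_1=k-1-e_0,\qquad e_2=k'-1-e_0.$$

Then $e_1=\#(B_{ik}\setminus B_{jk'})$ and $e_2=\#(B_{jk'}\setminus B_{ik})=e_1+k'-k$. By (5),

$$\pi_{ij}\le k^{-1/2}(1+e_2)^{-1/2}.\tag{12}$$

So $J_i\le\sqrt k$ and $J_i\le(\kappa-1)^{-1/2}$. This proves the first assertion. With Lemma 4 it also proves (10) when $\kappa>\varepsilon^{-1/10}$. Assume from now on that $\kappa\le\varepsilon^{-1/10}\le k^{1/30}$.

Let $i$ be $k$-regular, and let $j$ be its $q$-th neighbour. Both balls have radius $O(\rho_{k'})$, and they lie in the region where regularity applies. We have $q\le Cn\|X_i-X_j\|^d+2k^{1/10}$. Lemma 2 with $p=2$ then gives

$$e_2=\max(e_1,e_2)\ge cq-Ck^{1/10}.\tag{13}$$

By (12), the ranks $q\le q_0$ contribute at most $Ck^{-2/5}+C(q_0/k)^{1/2}$ to $J_i$. In particular $J_i=O(1)$.

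By Lemma 1(b) and (c), the irregular indices and those near the boundary contribute $O(k^{-1/2}+\rho^{1/2})$ to (11). It now suffices to show, for every other $i$, that

$$J_i=\frac2\pi\int_0^1G_\kappa(u)\,du+O(\varepsilon^{1/20}).\tag{14}$$

*The main term.* Write $u=q/k$. By (12) and (13), we may discard the ranks with $u\notin[\varepsilon^{1/10},1-\varepsilon^{1/10}]$.

Choose the unit of length so that the unit ball has volume $k/(nf(X_i))$. Regularity and the Lipschitz condition give $\#A/k=|A|/|B|+O(\varepsilon^{1/2})$ for all $A\in\mathcal A$ within distance $O(\rho_{k'})$ of $X_i$. So the two radii are $1+O(\varepsilon^{1/2})$ and $\kappa^{1/d}+O(\varepsilon^{1/2})$, and the distance between the centres is $u^{1/d}+O(\varepsilon^{2/5})$. Consequently $i\in N_{k'}(j)$, and

$$e_0/k=\Lambda_\kappa(u)+O(\varepsilon^{2/5}).\tag{15}$$

Fourier inversion gives

$$\pi_{ij}=\pi^{-2}\iint\cos^{e_0}(s+t)\cos^{e_1}(s)\cos^{e_2}(t)\,ds\,dt,$$

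where the integral is over a period cell. The integrand has period $\pi$ in each variable. Put $w=s$ if $e_1\ge e_0$, and $w=s+t$ otherwise, and integrate over $|w|,|t|\le\pi/2$.

We have $\max(e_0,e_1)\ge(k-1)/2$, and (13) gives $e_2\ge k^{9/10}$. So the region outside $|w|,|t|\le k^{-2/5}$ contributes $O(\exp(-ck^{1/10}))$. Inside it, replacing each $\cos x$ by $e^{-x^2/2}$ causes a relative error $O(k'k^{-8/5})=O(k^{-1/2})$. Evaluating the Gaussian integral,

$$\pi_{ij}=\frac2\pi\,\frac{1+O(k^{-1/2})}{\{(k-1)(k'-1)-e_0^2\}^{1/2}}=\frac{2}{\pi k}G_\kappa(u)\{1+O(\varepsilon^{1/4})\}.$$

The last step uses (15) and $G_\kappa(u)^{-2}\ge c\varepsilon^{1/20}$. Summing over $q$ gives a Riemann sum of the monotone function $G_\kappa$, and (14) follows from Lemma 4. ∎

Lemma 5 exhibits each matrix $(\Gamma(t_l-t_{l'}))$ as a limit of covariance matrices. Hence there is a centred stationary Gaussian process $\zeta$ with covariance $\Gamma$. By (9) we may take it to have continuous paths.

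The last lemma uses standard interpolation arguments; compare Rinott and Rotar (1996), Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). For a smooth $h$ with bounded derivatives, let $h_r$ be the supremum over $x$ of the sum of the absolute values of all partial derivatives of order $r$ at $x$.

**LEMMA 6.** *(a) If $Z$ and $Z'$ are centred normal vectors whose covariances differ entrywise by at most $\delta$, then $|Eh(Z)-Eh(Z')|\le h_2\delta/2$.*

*(b) Let $W=\sum_{Q=1}^N\xi_Q$ be a sum of bounded centred vectors with a dependency graph of bounded degree. Let $Z$ be centred normal with the covariance of $W$. Then*

$$|Eh(W)-Eh(Z)|\le Ch_3N\max_QE\|\xi_Q\|_\infty^3,$$

*where $C$ depends only on the degree.*

PROOF. For (a), take $Z$ and $Z'$ independent, differentiate $Eh(\sqrt sZ+\sqrt{1-s}Z')$ in $s$, and integrate by parts.

For (b), put $W_s=\sqrt sW+\sqrt{1-s}Z$, with $Z$ independent of the $\xi_Q$. Let $U_Q$ and $V_Q$ be the sums of the $\xi_{Q'}$ within graph distance one and two of $Q$. Then

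$$2\frac d{ds}Eh(W_s)=\sum_Q\Big\{s^{-1/2}E\nabla h(W_s)[\xi_Q]-\big\langle E\nabla^2h(W_s),E\,\xi_Q\otimes U_Q\big\rangle\Big\}.$$

The vector $W_s-\sqrt sU_Q$ is independent of $\xi_Q$. By Taylor's formula, the first term in braces is therefore $E\nabla^2h(W_s)[\xi_Q,U_Q]+O(h_3\max_QE\|\xi_Q\|^3_\infty)$. In both terms replace $W_s$ by $W_s-\sqrt sV_Q$, at a cost of the same order. This vector is independent of $(\xi_Q,U_Q)$, so the two terms cancel. ∎

**Proof of Theorem 1.** It is enough to treat $0<v<1$. Call $a_n(z/\sigma-b_n)$ the normalised value of $z$. We show that the normalised maxima of $T_k$ over $k\le C_n^v$ and over $C_n^v<k\le C_n$ converge jointly to

$$(\eta_1+\log v,\ \eta_2+\log(1-v)),\tag{16}$$

where $\eta_1,\eta_2$ are independent standard Gumbel variables. This proves (4). Indeed, the first coordinate in (16) is the larger with probability $v$, and the larger coordinate is standard Gumbel and independent of which one it is.

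Let $\phi$ be a smooth function of two variables with compact support. In $\phi$ of two normalised maxima, replace each maximum by $\ell^{-2}\log\sum_k\exp(\ell^2x_k)$, summed over the same indices. This changes the value by $O(a_n/\ell)$, and produces a function $h$ with

$$h_2\le C\ell^3,\qquad h_3\le C\ell^5.\tag{17}$$

Here $C$ may also depend on $\phi$.

*Step 1: normal approximation.* Cover $\mathcal X$ by $O(n/K)$ disjoint cubes $Q$ of side $\rho$, and put

$$\xi_Q=\Big(n^{-1/2}\sum_{X_i\in Q}Y_is_{ik}\Big)_{k\le C_n}.$$

Each $\xi_Q$ depends on labels within distance $C\rho$ of $Q$, so the dependency graph has bounded degree. Since $C_n^{1/p}\le e$, Lemma 3 gives

$$E\|\xi_Q\|_\infty^3\le C(K/n)^{3/2}(\log n)^{6d+12}.$$

By Lemma 6(b) and (17), replacing $(T_k)$ by a normal vector $(Z_k)$ with covariance $\Sigma$ costs $O\{(K/n)^{1/2}(\log n)^{6d+17}\}$, which tends to zero.

*Step 2: small orders.* Let $k_0=\ell^{240}$. For $k<\log\ell$, the bound $\Sigma_{kk}\le1+\sqrt k$ gives

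$$E\max_{k<\log\ell}|Z_k|=O\{(\log\ell)^{1/4}(\log\log\ell)^{1/2}\}.$$

For $\log\ell\le k<k'\le k_0$ we have $\varepsilon_k\le2k^{-1/3}$ and $\log(k'/k)\ge1/k$. By (9) and (10), these $Z_k$ have bounded variances and

$$E(Z_k-Z_{k'})^2\le C\min\{1,\log(k'/k)\}^{1/60}.$$

Dudley's entropy bound shows that their expected maximal modulus is $O\{(\log\log\ell)^{1/2}\}$. Thus $\max_{k\le k_0}Z_k=o_P(a_n)$, and its normalised value tends to $-\infty$. These orders may be dropped.

*Step 3: the stationary process.* For $k\ge k_0$, the error in (10) is $O(\ell^{-4})$. By Lemma 6(a) and (17), we may replace $Z_k$ by $\zeta(\log k)$.

The points $\log k$ have spacing $O(1/k_0)$. By (9) and Dudley's bound, the expected largest oscillation of $\zeta$ over such distances in $[0,\ell]$ is $O(k_0^{-1/4}\sqrt{\log\ell})=o(1/a_n)$. So we may pass freely between discrete and continuous maxima.

*Step 4: extremes.* We use the theorem of Pickands (1969), in the form of Leadbetter, Lindgren and Rootzén (1983, Theorem 12.3.5). Suppose a standardised stationary Gaussian process has correlation $1-c_0|t|^{1/2}+o(|t|^{1/2})$ at zero and $o(1/\log t)$ at infinity. Let $M_t$ be its maximum on $[0,t]$. Then

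$$(2\log t)^{1/2}M_t-2\log t-\tfrac32\log\log t-\log(2c_0^2H/\sqrt\pi)$$

converges to the standard Gumbel law.

By Lemma 4 this applies to $\zeta/\sigma$, with $c_0=2/(\pi\sigma^2)$. The normalised maxima of $\zeta$ over $[\log k_0,v\ell]$ and $[v\ell+\sqrt\ell,\ell]$ therefore have the marginal limits in (16). The normalised maximum over the gap between these intervals tends to $-\infty$.

Covariances across the gap are $O(e^{-\sqrt\ell/2})$. By Lemma 6(a) and (17) we may set them to zero, which makes the two maxima independent. This proves (16). ∎

**Proof of Theorem 2.** Constants may now also depend on the smoothness and on $D$.

(i) Put $\Delta=C_1\Delta_n(\beta)$ and $h=(\gamma\Delta)^{1/\beta}$, where $\gamma$ is a small constant, chosen before $C_1$. Take an odd $k\asymp n(\gamma h)^d$ such that on $E_n$ all $B_{ik}$ have radius at most $\gamma h$. Then

$$k=n^{(4\beta-d)/(4\beta+d)+o(1)}.$$

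So $k\le C_n$, $\sqrt k\Delta\to0$, and every index is $k$-regular by Lemma 1(a).

Define the convex function $\psi(y)=\sqrt ky^2$ for $0\le y\le k^{-1/2}$, and $\psi(y)=2y-k^{-1/2}$ beyond. It is of order $y\min(1,\sqrt ky)$. Put $\Omega=n\int\psi(|m|)\,d\mu$. By Jensen's inequality,

$$\Omega/\sqrt n\ge\sqrt{nk}\,\Delta^2\ge c(\gamma)\,C_1^{2+d/(2\beta)}\sqrt{\log\log n}.\tag{18}$$

Let $\bar m(x)$ be the $\mu$-average of $|m|$ over $B(x,h)$. On this ball, $m$ is within $Ch^\beta$ of a polynomial of degree less than $\beta$. We use the equivalence of norms on such polynomials, as in Arias-Castro, Pelletier and Saligrama (2018). Since $B(x,h)\cap\mathcal X$ contains a ball of radius $ch$,

$$\sup_{y\in B(x,\gamma h)}|m(y)-m(x)|\le\omega(x):=C\gamma\bar m(x)+Ch^\beta.\tag{19}$$

Convexity, Jensen's inequality and Fubini's theorem give $n\int\psi(\omega)\,d\mu\le C\gamma\Omega$.

Condition on the features, and write $m_i=m(X_i)$ and $\omega_i=\omega(X_i)$. We compare each vote with a vote of identically distributed labels. If $|m_i|\ge2\omega_i$, then $\operatorname{sgn}(m_i)Es_{ik}\ge c\min(1,\sqrt k|m_i|)$. Otherwise $|Es_{ik}|\le C\min(1,\sqrt k\omega_i)$. In both cases

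$$EY_is_{ik}=m_iEs_{ik}\ge c\psi(|m_i|)-C\psi(\omega_i).$$

These summands are bounded and $\Omega\to\infty$. By Chebyshev's inequality, with probability tending to one we have $\sum_i\psi(|m_i|)\le2\Omega$ and, for small $\gamma$, the conditional mean of $\sqrt nT_k$ is at least $c\Omega$.

For the variance, write

$$\sqrt nT_k=\sum_i(Y_i-m_i)s_{ik}+\sum_im_is_{ik}.$$

As in (11), the first sum has variance at most $n+\sum_iJ_i$, with $k'=k$ and the present label probabilities. If $|m_i|\le1/2$, the labels involved in $J_i$ have means in $[-3/4,3/4]$. Then (12) holds up to a constant, and (13) gives $J_i=O(1)$. If $|m_i|>1/2$, then $J_i\le ke^{-ck}$. So the first sum has variance $O(n)=o(\Omega^2)$.

Let $m^*=\sup_{\mathcal X}|m|$. Grouping the second sum into cubes of side $\rho_k$ bounds its variance by

$$Ck\sum_im_i^2\le C\max(\sqrt k,km^*)\,\Omega.$$

Here $\sqrt k=o(\Omega)$ by (18). If $m^*>k^{-1/2}$, apply (19) with $(\gamma m^*)^{1/\beta}$ in place of $h$. It shows that $|m|\ge m^*/2$ on a ball of radius $c(m^*)^{1/\beta}$ with centre in $\mathcal X$. Hence $\Omega\ge cn(m^*)^{1+d/\beta}$, and

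$$km^*/\Omega\le C(\sqrt k\Delta)^{d/\beta}\to0.$$

The conditional variance is therefore $o(\Omega^2)$, and $T_k\ge c\Omega/\sqrt n$ with probability tending to one. The critical value for $\max_kT_k$ is $O(\sqrt{\log\log n})$. By (18), a large $C_1$ proves (i).

(ii) There are $J\asymp\log n$ integers $j$ for which $2^{-j\beta}=\Delta_n(\beta)$ has a solution $\beta\in[\beta_1,\beta_2]$. Choose one uniformly at random, and set

$$m(x)=\gamma2^{-j\beta}\sum_u\epsilon_uw(2^jx-u).$$

Here $w$ is a sufficiently smooth, compactly supported orthonormal wavelet, and the $\epsilon_u$ are independent fair signs. The sum runs over a set of order $2^{jd}$ integer translates with disjoint supports in the cube. For small $\gamma$ we have $m\in\mathcal H(\beta,D)$ and $\frac12-R^*\asymp\gamma\Delta_n(\beta)$.

Under the null hypothesis, the product of the likelihood ratios of $m$ and $m'$ has mean $(1+\int mm')^n$. This equals one when the levels $j$ differ. At equal levels, its average over the signs is at most

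$$\exp\{C\gamma^4n^2\Delta_n(\beta)^42^{-jd}\}=(\log n)^{C\gamma^4}.$$

So the $\chi^2$ divergence of the mixture from the null hypothesis is at most $(\log n)^{C\gamma^4}/J$. This tends to zero for small $\gamma$, and (ii) follows. ∎

## 3. Discussion

Under pure noise the cross-validation curve has no drift, and on the scale $\log k$ it is asymptotically stationary. Every scale is therefore equally likely to win. In particular, the selection of a large order is not in itself evidence of structure.

Convergence to Gumbel laws is slow. In practice one would calibrate the minimised error by simulating fair labels at the observed features. The proof of Theorem 1 is conditional on the features, so it also describes this calibration, and Theorem 2(i) remains valid for it.

We have treated two classes and densities bounded below on a convex support. The restriction $d\ge2$ is essential to the proof. On an interval, about $k/2$ points near an endpoint share one neighbourhood, and Lemma 3 fails.

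The exponent $80d$ has not been optimised, but the orders comparable with $n$ need a different argument, since the curve is no longer a sum of many nearly independent blocks there. They occupy a vanishing fraction of the logarithmic scale, so we expect that (4) holds with $C_n=n-1$. We have not proved this, and leave it as an open problem.
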